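\documentclass[11pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\eproof}{\hfill\rule{2.2mm}{3.0mm}}
\newcommand{\Proof}{\noindent {\bf Proof.~~}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}\,}
\newcommand{\Av}{{\rm Av}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\ep}{\varepsilon}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\hs}[1]{\|#1\|_{\rm HS}}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\numberwithin{equation}{section}

\begin{document}
\title{Sparse Approximation and the Limits of Erasure Robust Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A frame protects a signal in $\R^n$ against erasures if every large enough subframe is well conditioned. Wang proved that for Gaussian frames of fixed redundancy, any $(1+\delta)n$ surviving vectors have a condition number that is bounded independently of $n$. His bound grows like $e^{C/\delta}$ as $\delta\to0$, and one may hope that a better family of frames would achieve a power of $1/\delta$. We show that no single family does. For every sequence of frames with redundancy bounded away from one, the limiting worst case condition number is at least $\exp(c\ln^2(1/\delta))$ for all sufficiently small $\delta$, where $c>0$ is an absolute constant. No randomness, tightness or incoherence is assumed. For an individual frame of bounded redundancy and small $\delta$, we obtain the same bound provided that the frame can stably lose a certain number of coefficients, which does not depend on $n$. The main ingredient is an estimate on how closely the elements of a subspace can match a given vector on more coordinates than the dimension of the subspace.
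\end{abstract}
\maketitle

\section{Introduction}

A {\em frame} for $\R^n$ is a spanning family of $N$ vectors, which we write as the columns of an $n\times N$ matrix $F$. A signal $v$ is encoded by its coefficients $F^*v$. If only those indexed by $S\subseteq\{1,\dots,N\}$ are received, then $v$ must be recovered from $F_S^*v$, where $F_S$ consists of the columns indexed by $S$. The sensitivity of this problem to noise is governed by the singular values $\sigma_1(F_S)\ge\dots\ge\sigma_n(F_S)$. Following \cite{Wang}, we measure robustness against $q$ erasures by
$$
   R(F,q)=\max_{|S|=N-q}\frac{\sigma_1(F_S)}{\sigma_n(F_S)},
$$
a ratio being infinite when $\sigma_n(F_S)=0$. At least $n$ coefficients have to survive. Our subject is the price of coming close to this limit, so we put
$$
   \kappa(F,\delta)=R\bigl(F,\,N-\lceil(1+\delta)n\rceil\bigr).
$$

The early work on frames and erasures \cite{GKK,CK,HP} identified optimal frames for one or two erasures. Fickus and Mixon \cite{FM} asked for frames that remain well conditioned when a fixed proportion of the vectors is removed, and called them {\em numerically erasure-robust frames} (NERFs). Wang \cite{Wang} showed that Gaussian frames with $N=\lambda n$ have this property for every feasible proportion. His estimates give
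\begin{equation}\label{wang}
   \limsup_{n\to\infty}\kappa(F_n,\delta)\le e^{C(\lambda)/\delta}
\end{equation}
almost surely, simultaneously for all $0<\delta<\lambda-1$.

The right side of (\ref{wang}) is very large for small $\delta$, and coding theory suggests that randomness might be to blame. To come within $\delta$ of the Singleton bound, random linear codes need an alphabet of size exponential in $1/\delta$, whereas size $O(\delta^{-2})$ suffices for algebraic geometry codes \cite{TVZ}. Is there a family of frames that satisfies (\ref{wang}) with a power of $1/\delta$ on the right?

The known obstructions do not answer this question. Those in \cite{FM} and \cite[Section 7]{CS} are expressed through the proportion of vectors erased rather than through $\delta$. At $\delta=0$ and $N=2n-1$, Balan and Wang \cite{BW} conjectured that every frame has exponentially ill-conditioned subframes, see also \cite{Rand}. This has been confirmed for Gaussian frames and some other random frames \cite{Shm,YWS}, but the published estimates we know for general frames are polynomial \cite{BW,LW}. In this paper we show that the answer is negative.

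\begin{theo}\label{theo-main}
There is an absolute constant $c>0$ with the following property. Let $\lambda>1$, and for infinitely many $n$ let $F_n$ be any frame for $\R^n$ with at least $\lambda n$ vectors. Then there is a $\delta_0>0$, depending on the sequence, such that
$$
   \limsup_{n\to\infty}\kappa(F_n,\delta)\ge\exp\Bigl(c\ln^2\frac1\delta\Bigr)
   \qquad\mbox{for all } 0<\delta<\delta_0 .
$$
\end{theo}

A version for individual frames, with an explicit form for $\delta_0$, is given in Theorem~\ref{theo-frame}. We should say what is not proved. There remains a gap between $\ln^2(1/\delta)$ and the exponent $1/\delta$ in (\ref{wang}), and we do not settle the Balan--Wang conjecture. Also, the sequence in Theorem~\ref{theo-main} is fixed before $\delta$ is chosen, as it is in (\ref{wang}). We do not exclude that frames designed for one particular $\delta$ do better. Theorem~\ref{theo-frame} shows that at bounded redundancy such frames would have a condition number of at least a power of $1/\delta$ already after a bounded number of erasures.

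The proof rests on an approximation theorem. A subspace $V\subseteq\R^N$ can interpolate any vector on $\dim V$ suitable coordinates. We show that $\delta N$ further coordinates can be matched with an error smaller than any power of $\delta$, provided that some part of the projection onto $V$ is spread over small entries.

\begin{theo}\label{theo-approx}
There are absolute constants $c,C>0$ with the following property. For any $0<\gamma\le\frac12$ and $0<\delta\le\gamma^C$ there exist $\tau_*>0$ and $N_0$ such that the following holds. Let $N\ge N_0$ and let $V\subseteq\R^N$ be a subspace whose orthogonal projection $\Pi$ satisfies
\begin{equation}\label{diffuse}
   \sum_{i\ne j,\ |\Pi_{ij}|\le\tau_*}\Pi_{ij}^2\ \ge\ \gamma N .
\end{equation}
Then for every $s\in\R^N$ there are an $x\in V$ and a set $S$ with $|S|\ge\dim V+\delta N$ such that
$$
   \|(s-x)_S\|\le\exp\Bigl(-c\ln^2\frac1\delta\Bigr)\|s\| .
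$$
\end{theo}

We erase coordinates in about $\ln(1/\delta)$ stages, each of which spends at most half of the remaining redundancy and reduces the error by a power of $\delta$. This pattern goes back to the differencing method of Karmarkar and Karp \cite{KK}, see also \cite{TMR}. A single stage resembles the successive approximation by Gaussian dictionaries in \cite{VST}, and we carry it out with Maurey's sampling argument \cite{Pis}. The difficulty in our setting is that $V$ is arbitrary, and the erasures made in one stage could spoil the next. We overcome it by first choosing erasures that amplify the small entries in (\ref{diffuse}) until they dominate, and then showing that later erasures cannot quickly undo this.

\section{Approximation on Extra Coordinates: Dimension-Free Estimate}

Throughout this section $P$ is an orthogonal projection on $\R^N$ of rank $w\ge1$, and $e_1,\dots,e_N$ is the standard basis. Put $u_j=Pe_j/\sqrt{P_{jj}}$ if $P_{jj}>0$, and $u_j=0$ otherwise. We write $\Av_j$ for the average over $j$ with weights $P_{jj}/w$, so that only the unit vectors among the $u_j$ are counted. Then
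\begin{equation}\label{iso}
   w\,\Av_j\,u_ju_j^*=P .
\end{equation}
On the range of $P$ define the norm $\|r\|_*=\min\{\sum|a_j|: r=\sum a_ju_j\}$. By (\ref{iso}),
\begin{equation}\label{norms}
   \|r\|_*\le w\,\Av_j|\inner{r,u_j}|\le\sqrt w\,\|r\| .
\end{equation}
We measure the coherence of $P$ by
$$
   \mu(P)=w\,\Av_i\Av_j\inner{u_i,u_j}^4=\frac1w\sum_{i,j}P_{ij}^2\inner{u_i,u_j}^2 .
$$
When $\mu(P)$ is small, Gaussian vectors satisfy a better inequality than (\ref{norms}).

\begin{lem}\label{lem-gauss}
Let $a\ge1$, $\mu(P)\le e^{-8a^2}$ and $w/a^2\le k\le w$. If $g$ is a centered Gaussian vector with covariance $\Sigma\preceq P$ and $\tr\,\Sigma\le k$, then $\E\|g\|_*\le6\sqrt{kw}/a$.
\end{lem}
\Proof Adding an independent centered Gaussian vector with covariance $(k/w)P$ can only increase $\E\|g\|_*$. So we may assume instead that $a^{-2}P\preceq\Sigma\preceq2P$ and $\tr\,\Sigma\le2k$. Let $s_j=\inner{u_j,\Sigma u_j}^{1/2}$ and $\xi_j=\inner{g,u_j}/s_j$. The $\xi_j$ are standard normal, $a^{-2}\le s_j^2\le2$, and $\Av_js_j^2\le2k/w$.

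For a standard normal $\xi$ put $p=\E\xi^2{\bf 1}_{|\xi|\ge a}$, so that $p\ge\sqrt{2/\pi}\,ae^{-a^2/2}\ge e^{-a^2}$. Define
$$
   f(\xi)=p^{-1}\xi\,{\bf 1}_{|\xi|\ge a},\qquad h(\xi)=\xi-f(\xi).
$$
Then $\E|f|\le1/a$ and $\E h^2=p^{-1}-1\le e^{a^2}$, and $h$ is orthogonal to both $1$ and $\xi$. Expanding $h$ in Hermite polynomials gives $|\E h(\xi_i)h(\xi_j)|\le e^{a^2}\rho_{ij}^2$, where $\rho_{ij}=\E\xi_i\xi_j$.

By (\ref{iso}) we have $g=g_1+g_2$, where
$$
   g_1=w\,\Av_j\,s_jf(\xi_j)u_j,\qquad g_2=w\,\Av_j\,s_jh(\xi_j)u_j .
$$
The first part satisfies $\E\|g_1\|_*\le(w/a)\Av_js_j\le\sqrt{2kw}/a$. For the second part note that $\Av_i\Av_j\rho_{ij}^2\le a^4\,\tr(\Sigma^2)/w^2\le4a^4/w$. H\"older's inequality and $|\rho_{ij}|\le1$ give
\begin{align*}
   \E\|g_2\|^2&\le2e^{a^2}w^2\,\Av_i\Av_j|\inner{u_i,u_j}|\rho_{ij}^2\\
   &\le2e^{a^2}w^2\Bigl(\frac{\mu(P)}{w}\Bigr)^{1/4}\Bigl(\frac{4a^4}{w}\Bigr)^{3/4}
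   \le6a^3e^{-a^2}w\le\frac{15w}{a^4}\le\frac{15k}{a^2}.
\end{align*}
So $\E\|g_2\|_*\le\sqrt{15kw}/a$ by (\ref{norms}), and $\sqrt2+\sqrt{15}<6$.
\eproof

\medskip
The next lemma passes from Gaussian vectors to all vectors. It is one stage of our procedure.

\begin{lem}\label{lem-stage}
There are absolute constants $c_1,\mu_0>0$ such that if $\mu(P)\le\mu\le\mu_0$ and $w\ge\ln(1/\mu)$, then every $r$ in the range of $P$ is within distance $\mu^{c_1}\|r\|$ of the span of at most $w/2$ of the vectors $u_j$.
\end{lem}
\Proof Write $\mu=e^{-8a^2}$ and let $k=\lceil C_0w/a^2\rceil$, where $C_0=2400^2$. If $\mu_0$ is small then $a\ge1$ and $k\le2C_0w/a^2\le w$. We claim that for every $r$ there is a combination $r'$ of at most $k$ of the $u_j$ with
\begin{equation}\label{half}
   \|r-r'\|_*\le\tfrac12\|r\|_* .
\end{equation}
Assume $\|r\|_*=1$. Then $r$ is the mean of a random unit vector with values among the $\pm u_j$. Let $v_1,\dots,v_k$ be independent copies of it and let $r'$ be their average. Symmetrization and the comparison of Rademacher with Gaussian averages (see \cite{LT}) give
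\begin{equation}\label{symm}
   \E\|r-r'\|_*\le\frac{\sqrt{2\pi}}{k}\,\E\|U\xi\|_*,
\end{equation}
where $U=[v_1,\dots,v_k]$ and $\xi$ is an independent standard Gaussian vector in $\R^k$.

Fix $U$, and let $G$ be the projection onto the span of its right singular vectors with singular values above $20$. Since $\hs{U}^2=k$, the rank of $G$ is at most $k/400$. Hence
$$
   \E\|UG\xi\|_*\le\E\|G\xi\|_1\le\sqrt k\,\E\|G\xi\|\le k/20 .
$$
The vector $U(I-G)\xi/20$ satisfies the assumptions of Lemma~\ref{lem-gauss}, so
$$
   \E\|U(I-G)\xi\|_*\le120\sqrt{kw}/a\le k/20 .
$$
Thus (\ref{symm}) is at most $\sqrt{2\pi}/10<\frac12$, which proves (\ref{half}).

Apply (\ref{half}) to successive remainders $m=\lfloor w/(4k)\rfloor\ge a^2/(8C_0)-1$ times. This uses at most $w/4$ vectors, and by (\ref{norms}) it leaves a remainder $\tilde r$ with $\|\tilde r\|_*\le2^{-m}\sqrt w\|r\|$. Now approximate $\tilde r$ in the same way by an average of $\lfloor w/4\rfloor\ge w/8$ independent samples. The expected squared Euclidean error is at most $8\|\tilde r\|_*^2/w\le8\cdot4^{-m}\|r\|^2$. The lemma follows because $a^2=\frac18\ln(1/\mu)$.
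\eproof

\medskip
To use Lemma~\ref{lem-stage} repeatedly we separate the large and small entries of $P$. For $0<\tau<1$ let $E_\tau=E_\tau(P)$ be obtained by clipping each entry of $P$ to $[-\tau,\tau]$, and let $M_\tau=M_\tau(P)=P-E_\tau$. Define
$$
   D_\tau(P)=w-\hs{M_\tau}^2=\sum_{i,j}H_\tau(P_{ij}),\qquad z_\tau(P)=\frac{D_\tau(P)}{w},
$$
where $H_\tau(p)=p^2$ for $|p|\le\tau$ and $H_\tau(p)=2\tau|p|-\tau^2$ otherwise. We think of $z_\tau\in[0,1]$ as the share of $P$ carried by small entries. It is nondecreasing in $\tau$. Comparing entry by entry we see that
\begin{equation}\label{clip}
   \hs{E_\tau}^2\le\tr(E_\tau P)\le D_\tau(P).
\end{equation}
The large entries of $P$ control the coherence of all smaller projections at once.

\begin{lem}\label{lem-mono}
If $P'\preceq P$ is an orthogonal projection of rank $w'\ge1$, then
$$
   w'\mu(P')\le\hs{M_\tau(P)}^2+2\tau N .
$$
\end{lem}
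\Proof Let $u_j'$ be the vectors associated with $P'$, let $m=w'\mu(P')$ and put $Q_{ij}=P'_{ij}\inner{u_i',u_j'}^2$. The matrix $Q$ is positive semidefinite by the Schur product theorem, and $\hs{Q}^2\le m$. Since $|P_{ij}'|\le\frac12(P'_{ii}+P'_{jj})$, (\ref{iso}) gives
$$
   \sum_{i,j}|Q_{ij}|\le\sum_j\sum_iP'_{ii}\inner{u_i',u_j'}^2\le N .
$$
Therefore
$$
   m=\tr(P'Q)\le\tr(PQ)\le\hs{M_\tau}\sqrt m+\tau N\le\tfrac12\hs{M_\tau}^2+\tfrac12m+\tau N .
$$
This is the stated inequality.
\eproof

\medskip
By {\em erasing} a coordinate $j$ with $P_{jj}>0$ we mean replacing $P$ by $P-u_ju_j^*$. This is the projection onto the vectors in the range of $P$ that vanish at $j$, and it has rank $w-1$. We now show that a well chosen erasure increases $z_\tau$, provided that entries of size near $\tau$ carry little weight.

\begin{lem}\label{lem-step}
Let $0<\gamma,\eta\le\frac12$. For every sufficiently small $\zeta>0$ there is a function $\phi$ on $(0,1)$ with $0<\phi(\tau)<\tau$, independent of $N$, for which the following holds. Let $0<\tau_-<1$, $\tau=\phi(\tau_-)$, $\tau_+=\phi(\tau)$ and $z=z_\tau(P)$. Suppose that
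$$
   w\ge\zeta N,\qquad \gamma\le z\le1-\eta,\qquad z_{\tau_-}(P)-z_{\tau_+}(P)\le\zeta .
$$
Then for some $j$ with $P_{jj}>0$,
\begin{equation}\label{loss}
   \Delta_j:=D_\tau(P)-D_\tau(P-u_ju_j^*)\le z-\frac{z(1-z)}{400}.
\end{equation}
\end{lem}
\Proof Write $y=1-z$, $E=E_\tau$ and $M=M_\tau$, so that $\hs{M}^2=yw$. The constants in $O(\cdot)$ are absolute, and $o(1)$ denotes a quantity that tends to $0$ with $\zeta$, uniformly in all other data.

We first approximate the large entries of $P$ by a sparse contraction. Each row of $M_{\tau_-}$ has at most $\tau_-^{-2}$ nonzero entries, so $\|M_{\tau_-}\|\le\tau_-^{-2}$. Let $\chi(s)=\min(1,\max(0,s))$. Choose a polynomial $\psi$ with $0\le\psi\le1$ and $|\psi-\chi|\le\zeta^2$ on $[-\tau_-^{-2},\tau_-^{-2}]$, and set $L=\psi(M_{\tau_-})$. Then $0\preceq L\preceq I$, and each column of $L$ has at most $t$ nonzero entries, where $t\ge1$ depends only on $\zeta$ and $\tau_-$. We define $\phi(\tau_-)=\zeta^3\tau_-/t$. Thus
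$$
   t\tau\le\zeta^3,\qquad\tau_+\le\zeta^3\tau .
$$
The $1$-Lipschitz function $\chi$ is also $1$-Lipschitz on symmetric matrices in the Hilbert--Schmidt norm, and it fixes $P$ and $0$. Using (\ref{clip}) and $N\le w/\zeta$ we obtain
\begin{equation}\label{L}
   \hs{P-L}^2\le(z+O(\zeta))w,\qquad\hs{L}^2\le(y+O(\zeta))w .
\end{equation}

Let $d_j$ be the sum of the squares of those entries of $u_j$ that have modulus at most $\zeta\tau$, and let $b_j=\|(P-L)e_j\|^2/P_{jj}$. The remaining entries of $u_j$ have $\ell_1$ norm at most $1/(\zeta\tau)$, so
$$
   \sum_iH_{\tau_+}(P_{ij})\le P_{jj}d_j+\frac{2\tau_+}{\zeta\tau}\le P_{jj}d_j+2\zeta^2 .
$$
Summing over $j$ gives $\Av_jd_j\ge z-O(\zeta)$. On the other hand, the sparsity of $Le_j$ gives $d_j\le b_j+t(\zeta\tau)^2\le b_j+\zeta$, and $\Av_jb_j\le z+O(\zeta)$ by (\ref{L}). Hence
\begin{equation}\label{db}
   \Av_jd_j=z+O(\zeta),\qquad\Av_j|b_j-d_j|=O(\zeta).
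\end{equation}

The function $H_\tau$ is convex, and quadratic on $[-\tau,\tau]$. So
$$
   H_\tau(p-v)\ge H_\tau(p)-H_\tau'(p)v+v^2\,{\bf 1}_{|p|+|v|\le\tau}.
$$
We apply this with $p=P_{il}$ and $v=u_j(i)u_j(l)$, noting that $H'_\tau(P_{il})=2E_{il}$. Over the pairs $(i,l)$ with $\min(|u_j(i)|,|u_j(l)|)\le\zeta\tau$, the sum of $v^2$ is $2d_j-d_j^2$. For such a pair the indicator can vanish only if $|P_{il}|>\tau/2$. Each row and column of $P$ has at most $4/\tau^2$ such entries, so these pairs contribute at most $8\zeta^2$. It follows that
\begin{equation}\label{Delta}
   \Delta_j\le2\inner{u_j,Eu_j}-d_j-d_j(1-d_j)+8\zeta^2 .
\end{equation}

Suppose first that $\Av_jd_j(1-d_j)\ge zy/320$. By (\ref{iso}) and (\ref{clip}) we have $\Av_j\inner{u_j,Eu_j}\le z$. So (\ref{db}) and (\ref{Delta}) give $\Av_j\Delta_j\le z-zy/320+O(\zeta)$. Since $zy\ge\gamma\eta$, this implies (\ref{loss}) when $\zeta$ is small.

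Suppose next that $\Av_jd_j(1-d_j)<zy/320$. We then average with the additional weights $1-d_j$. Let $W$ be the diagonal matrix with $W_{jj}=\sqrt{1-d_j}$ if $P_{jj}>0$, and $W_{jj}=0$ otherwise. Then
$$
   w\,\Av_j(1-d_j)\inner{u_j,Eu_j}=\tr(WLELW)+\inner{(P-L)W,\ EPW+ELW}_{\rm HS}.
$$
The first term is at most $\tau\sum_j\|Le_j\|_1^2\le\tau tN\le\zeta w$. By (\ref{db}),
$$
   \hs{(P-L)W}^2=w\,\Av_j(1-d_j)b_j\le(zy/320+O(\zeta))w .
$$
Both $\hs{EPW}$ and $\hs{ELW}$ are at most $\hs{E}\le\sqrt{zw}$. Since $E=P-M$, they are also bounded by $\hs{PW}+\hs{M}$ and $\hs{L}+\hs{M}$ respectively. By (\ref{L}) and (\ref{db}), each of these sums is at most $(2\sqrt y+o(1))\sqrt w$. As $\min(z,4y)\le5zy$, we conclude that
$$
   \Av_j(1-d_j)\inner{u_j,Eu_j}\le2\sqrt{zy/320}\,\sqrt{5zy}+o(1)=\frac{zy}{4}+o(1).
$$
Now (\ref{Delta}) gives $\Av_j(1-d_j)\Delta_j\le zy/2+o(1)$, while $\Av_j(1-d_j)=y+O(\zeta)$. Since $y\ge\eta$ and $z\ge\gamma$, for small $\zeta$ some $j$ has $\Delta_j\le3z/4$. This again implies (\ref{loss}).
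\eproof

\medskip
Iterating this step makes the small entries dominant, at only a polynomial cost in rank.

\begin{lem}\label{lem-amplify}
Given $0<\gamma,\eta\le\frac12$ and $0<\tau<1$, there are $\tau_*>0$ and $N_0$ with the following property. If $N\ge N_0$ and $D_{\tau_*}(P)\ge\gamma N$, then some sequence of erasures turns $P$ into a projection $P_1$ of rank $w_1$ with
$$
   w_1\ge(\gamma\eta)^{401}N,\qquad\hs{M_\tau(P_1)}^2\le\eta w_1 .
$$
\end{lem}
\Proof Take $\zeta<(\gamma\eta)^{401}$ and $\phi$ as in Lemma~\ref{lem-step}. Let $l=\lceil2/\zeta\rceil$ and $J=2l(\lceil144/\zeta^3\rceil+1)$. Define $\tau_0=\tau$, $\tau_{i+1}=\phi(\tau_i)$ and $\tau_*=\tau_J$. We write $w$ for the rank of the current projection and $z_i$ for its value of $z_{\tau_i}$. We also keep a current index $i$, starting from $i=J$, and stop as soon as $z_i>1-\eta$. At the start $z_i\ge\gamma$ and $w\ge\gamma N$.

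The erasures are made in batches. At the beginning of a batch, one of the $l$ indices $i'=i-1,i-3,\dots,i-2l+1$ satisfies $z_{i'-1}-z_{i'+1}\le\zeta/2$, because these differences add up to at most $1$. Replace $i$ by this index, which does not decrease $z_i$. Then make $\lfloor\zeta^2\bar w/144\rfloor+1$ erasures by Lemma~\ref{lem-step} with threshold $\tau_i$, where $\bar w$ is the rank at the beginning of the batch.

We check that Lemma~\ref{lem-step} applies at every step. The quantity $\hs{M_\sigma(P)}$ is the distance from $P$ to the set of matrices with entries in $[-\sigma,\sigma]$. So $k$ erasures change it by at most $\sqrt k$, and they change $z_\sigma$ by at most $(2\sqrt{k\bar w}+k)/\bar w\le3\sqrt{k/\bar w}$. Hence $z_{i-1}-z_{i+1}\le\zeta$ before each erasure of the batch. Next, by (\ref{loss}) an erasure replaces $z=z_i$ by $z'\ge z+\theta z(1-z)$, where $\theta=1/(400(w-1))$. Thus
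$$
   \frac{z'}{1-z'}\ge(1+\theta)\frac{z}{1-z}\ge\Bigl(\frac{w}{w-1}\Bigr)^{1/400}\frac{z}{1-z}.
$$
So neither $z_i$ nor $w^{1/400}z_i/(1-z_i)$ ever decreases. As long as $z_i\le1-\eta$, this forces $w\ge\gamma(\gamma\eta)^{400}N\ge\zeta N$.

Every complete batch has more than $\zeta^3N/144$ erasures. The process therefore stops before the indices run out. At that time $z_0\ge z_i>1-\eta$, and the rank is at least $\gamma(\gamma\eta)^{400}N-1\ge(\gamma\eta)^{401}N$ for large $N$.
\eproof

\vspace{2mm}
\noindent
{\bf Proof of Theorem~\ref{theo-approx}.}~~For a set $T$ of coordinates let $P_T$ be the projection onto $(V+\R^T)^\perp$, where $\R^T$ is the space of vectors supported on $T$. Erasing $j$ turns $P_T$ into $P_{T\cup\{j\}}$. If $T$ is obtained by a sequence of erasures from $P_\emptyset=I-\Pi$, then its complement $S$ satisfies
\begin{equation}\label{dict}
   |S|=\dim V+{\rm rank}\,P_T,\qquad\min_{x\in V}\|(s-x)_S\|=\|P_Ts\| .
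\end{equation}

Let $\eta=\delta^{1/804}$ and $\tau=\delta/2$. We take $C\ge802$ so large that $\delta\le2^{-C}$ implies $\eta\le\frac1{16}$ and $2\sqrt\eta\le\mu_0$. Let $\tau_*$ be given by Lemma~\ref{lem-amplify}. By (\ref{diffuse}) we have $D_{\tau_*}(I-\Pi)\ge\gamma N$, so the lemma provides a projection $P_1=P_{T_1}$ of rank $w_1$. Since $\gamma^{401}\ge\sqrt\delta$,
$$
   \eta w_1\ge\gamma^{401}\eta^{402}N\ge\delta N=2\tau N .
$$
By Lemma~\ref{lem-mono}, every $T\supseteq T_1$ with ${\rm rank}\,P_T\ge\sqrt\eta\,w_1$ therefore has $\mu(P_T)\le2\sqrt\eta\le\eta^{1/4}$.

For such a $T$ and large $N$, apply Lemma~\ref{lem-stage} to $P_T$ with $r=P_Ts$ and $\mu=2\sqrt\eta$. We may assume that the vectors it provides are linearly independent, and we erase the corresponding coordinates. The rank drops by at most one half, and $\|P_Ts\|$ is multiplied by at most $\eta^{c_1/4}$. Starting from $T_1$ this can be done $m=\lfloor\frac12\log_2(1/\eta)\rfloor\ge\frac14\log_2(1/\eta)$ times. At the end
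$$
   {\rm rank}\,P_T\ge\sqrt\eta\,w_1\ge\delta N,\qquad
   \|P_Ts\|\le\eta^{c_1m/4}\|s\|\le\exp\Bigl(-c\ln^2\frac1\delta\Bigr)\|s\| .
$$
The theorem follows from (\ref{dict}).
\eproof

\vspace{2mm}
\noindent
{\bf Remark.}~~The argument also applies to subspaces of $\C^N$. Powers of entries and of inner products become powers of their moduli, clipping preserves the argument of an entry, and the signs in $\pm u_j$ become unimodular factors. In Lemma~\ref{lem-gauss} one uses circular complex Gaussians. Then $p=(1+a^2)e^{-a^2}$, and $h$ is orthogonal to $1$, $\xi$ and $\bar\xi$. The constant in (\ref{symm}) becomes $2\sqrt\pi$, which is still less than $5$. The results of the next section thus hold for complex frames as well.

\section{Arbitrary Frames as NERFs}

We shall deduce Theorem~\ref{theo-main} from the following statement about a single frame. Note that the number $q_0$ does not grow with the dimension.

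\begin{theo}\label{theo-frame}
There are absolute constants $c,C>0$ with the following property. For any $\lambda>1$, $B\ge1$ and $0<\delta\le(2\lambda B)^{-C}$ there is a $q_0=q_0(\lambda,B,\delta)$ such that the following holds. Let $F$ be an $n\times N$ frame with $N\le\lambda n$, and suppose that $R(F,q)\le B$ for some $q$ with $q_0\le q\le N-n$. Then there is a set $S$ with $|S|=\lceil(1+\delta)n\rceil$ and
\begin{equation}\label{small}
   \sigma_n(F_S)\le\exp\Bigl(-c\ln^2\frac1\delta\Bigr)\sigma_1(F).
\end{equation}
Furthermore, $\kappa(F,\delta)\ge\exp(c\ln^2(1/\delta))$.
\end{theo}
\Proof By taking $q_0$ large we may assume that $n$ and $N$ are large. We first show that for any set $S$ with $|S|=K\ge n$, if $R=R(F,N-K)$ is finite then
\begin{equation}\label{compare}
   \sigma_1(F)\le\sqrt{3\lambda}\,R^2\,\sigma_n(F_S).
\end{equation}
Split the columns into at most $3\lambda$ groups of size at most $n-1$. One group $G$ has $\sigma_1(F_G)\ge\sigma_1(F)/\sqrt{3\lambda}$. Add elements of $S$ to $G$ to obtain a set $S'$ of size $K$. Testing $F_{S'}^*$ on a unit vector orthogonal to the columns in $G$ gives $\sigma_n(F_{S'})\le\sigma_1(F_S)$. Hence
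$$
   \sigma_1(F_G)\le\sigma_1(F_{S'})\le R\,\sigma_1(F_S)\le R^2\sigma_n(F_S),
$$
which proves (\ref{compare}).

Fix a unit vector $v_0\in\R^n$. Let $s=F^*v_0$ and $V=F^*(v_0^\perp)$, so that $\dim V=n-1$. By (\ref{compare}) with $K=N-q$, every $x\in V$ retains at least $1/(3\lambda B^4)$ of its squared norm when any $q$ or fewer coordinates are removed. Put $\gamma=1/(6\lambda^2B^4)$. If $C$ is large then Theorem~\ref{theo-approx} applies to the pair $\gamma$, $2\delta$. Let $\tau_*$ be the number it provides, and take $q_0\ge\tau_*^{-2}+1$.

Each column $\Pi e_j$ of the projection onto $V$ lies in $V$, has squared norm $\Pi_{jj}$, and has at most $\tau_*^{-2}$ entries of modulus above $\tau_*$. Removing these entries and the diagonal one, and summing over $j$, we find
$$
   \sum_{i\ne j,\ |\Pi_{ij}|\le\tau_*}\Pi_{ij}^2\ge\frac{n-1}{3\lambda B^4}\ge\gamma N .
$$
So there are a $v\perp v_0$ and a set $S$ with $|S|\ge n-1+2\delta N\ge\lceil(1+\delta)n\rceil$ such that
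$$
   \|F_S^*(v_0-v)\|\le\ep\|s\|\le\ep\,\sigma_1(F),\qquad\ep=\exp\Bigl(-c'\ln^2\frac1{2\delta}\Bigr),
$$
where $c'>0$ is absolute. We may shrink $S$ to the required size. Since $\|v_0-v\|\ge1$, we have $\sigma_n(F_S)\le\ep\sigma_1(F)$. Then (\ref{compare}) gives $\kappa(F,\delta)^2\ge1/(\sqrt{3\lambda}\,\ep)\ge\delta/\ep$. Both assertions follow for $c$ small and $C$ large.
\eproof

\vspace{2mm}
\noindent
{\bf Proof of Theorem~\ref{theo-main}.}~~Removing columns does not increase $\kappa$, so we may assume that $F_n$ has $\lceil\lambda n\rceil\le2\lambda n$ columns, and consider only $\delta<\lambda-1$. If the upper limit is infinite for every such $\delta$, there is nothing to prove. Otherwise there are $\delta_1<\lambda-1$ and $B$ with $\kappa(F_n,\delta_1)\le B$ for all large $n$. This says that $R(F_n,q_n)\le B$, where $q_n=\lceil\lambda n\rceil-\lceil(1+\delta_1)n\rceil$ tends to infinity. For each $\delta<\min\{\lambda-1,(4\lambda B)^{-C}\}$, Theorem~\ref{theo-frame} then applies to $F_n$ for all large $n$.
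\eproof

\vspace{2mm}
The value of $q_0$ given by our proof is enormous, and we have made no attempt to optimize the constants. We end with two situations in which Theorem~\ref{theo-frame} applies.

\vspace{2mm}
\noindent
{\bf Example 1.}~~Let $F_n$ be unit norm tight frames with $N/n\to\lambda\in(1,\infty)$, in which distinct vectors have inner products of modulus at most $\nu_n\to0$. Equiangular tight frames of such redundancy, and unions of a fixed number $\lambda\ge2$ of mutually unbiased bases, are of this kind. By Gershgorin's theorem any $q$ columns have squared operator norm at most $1+q\nu_n$. So $R(F_n,q)^2\le\lambda/(\lambda-1)+o(1)$ for each fixed $q$. Hence $\kappa(F_n,\delta)\ge\exp(c\ln^2(1/\delta))$ for all large $n$, once $\delta$ is below a threshold that depends only on $\lambda$.

\vspace{2mm}
\noindent
{\bf Example 2.}~~In real phase retrieval one recovers $\pm x$ from the magnitudes $|F^*x|$, which requires $N\ge2n-1$. Its stability is studied in \cite{BW,BCMN}. Let $N=\lceil(1+\delta)n\rceil+n-1$, so that the redundancy is about $2+\delta$, and suppose that $F$ and $\delta$ satisfy the assumptions of Theorem~\ref{theo-frame} with $\lambda=3$. Take $S$ as in (\ref{small}), a unit vector $v$ with $\|F_S^*v\|=\sigma_n(F_S)$, and a unit vector $u$ orthogonal to the $n-1$ columns outside $S$. The signals $x=u+v$ and $x'=u-v$ satisfy $\|x\pm x'\|=2$, while
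$$
   \bigl\||F^*x|-|F^*x'|\bigr\|\le2\exp\Bigl(-c\ln^2\frac1\delta\Bigr)\sigma_1(F).
$$
For these frames the lower Lipschitz bound of phase retrieval, relative to $\sigma_1(F)$, thus decays faster than any power of the excess redundancy.

\begin{thebibliography}{99}

\bibitem{BW} R. Balan and Y. Wang, Invertibility and robustness of phaseless reconstruction, {\em Appl. Comput. Harmon. Anal.} 38 (2015).

\bibitem{BCMN} A. S. Bandeira, J. Cahill, D. G. Mixon and A. A. Nelson, Saving phase: injectivity and stability for phase retrieval, {\em Appl. Comput. Harmon. Anal.} 37 (2014).

\bibitem{Rand} A. S. Bandeira, D. Dmitriev, K. Lucca, P. Nizi\'c-Nikolac and A. R\"odder, Randomstrasse101: open problems of 2025, arXiv:2603.29571.

\bibitem{CK} P. G. Casazza and J. Kova\v{c}evi\'c, Equal-norm tight frames with erasures, {\em Adv. Comput. Math.} 18 (2003).

\bibitem{CS} M. J. Colbrook and G. Stepaniants, Numerical linear algebra, explained: twenty problem resolutions, arXiv:2611.40370.

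\bibitem{FM} M. Fickus and D. G. Mixon, Numerically erasure-robust frames, {\em Linear Algebra Appl.} 437 (2012).

\bibitem{GKK} V. K. Goyal, J. Kova\v{c}evi\'c and J. A. Kelner, Quantized frame expansions with erasures, {\em Appl. Comput. Harmon. Anal.} 10 (2001).

\bibitem{HP} R. B. Holmes and V. I. Paulsen, Optimal frames for erasures, {\em Linear Algebra Appl.} 377 (2004).

\bibitem{KK} N. Karmarkar and R. M. Karp, The differencing method of set partitioning, Report UCB/CSD 82/113, University of California, Berkeley, 1982.

\bibitem{LT} M. Ledoux and M. Talagrand, {\em Probability in Banach Spaces}, Springer, 1991.

\bibitem{LW} Y. Liu and Y. Wang, On the decay of the smallest singular value of submatrices of rectangular matrices, {\em Asian-Eur. J. Math.} 9 (2016).

\bibitem{Pis} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, {\em S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

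\bibitem{Shm} Y. Shmalo, Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem, arXiv:2607.06249.

\bibitem{TVZ} M. A. Tsfasman, S. G. Vl\u{a}du\c{t} and Th. Zink, Modular curves, Shimura curves, and Goppa codes, better than Varshamov--Gilbert bound, {\em Math. Nachr.} 109 (1982).

\bibitem{TMR} P. Turner, R. Meka and P. Rigollet, Balancing Gaussian vectors in high dimension, {\em Proc. Conference on Learning Theory}, 2020.

\bibitem{VST} R. Venkataramanan, T. Sarkar and S. Tatikonda, Lossy compression via sparse linear regression: computationally efficient encoding and decoding, {\em IEEE Trans. Inform. Theory} 60 (2014).

\bibitem{Wang} Y. Wang, Random matrices and erasure robust frames, arXiv:1403.5969.

\bibitem{YWS} X. Yang, S. Wen and Y. Shmalo, Extreme least singular values of random row submatrices with bounded-density subgaussian entries, arXiv:2608.07410.

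\end{thebibliography}

\end{document}
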